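# The on-line shortest path problem with untrusted edge reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial on-line shortest path problem when the decision maker measures the total loss of its path, but learns the edge losses only from reports that may be false. The false reports come from at most $f$ unknown layers of a directed acyclic graph, for example from $f$ faulty edges. They may be coordinated and may depend on the chosen path. For graphs with $|E|$ edges and paths of length at most $K$, we show that the minimax regret over $n$ rounds is of order $\sqrt{(K+f^3)|E|n}$, up to the square root of a logarithm, for large enough $|E|$ and $n$. Thus $K^{1/3}$ liars can be tolerated at no cost in the rate, and the two classical bandit models are the endpoints of one scale. We also determine the price of not knowing $f$. Regret $R$ under truthful reports forces regret of order $f^3|E|n/R$ with $f$ liars, and one polynomial-time algorithm matches this for all $f$ at once, up to a logarithm. On the graph used for the lower bound, the trade-off at $f=K$ improves by a factor of $K$, up to logarithms, if the adversary is oblivious. The upper bound extends to every combinatorial action set.

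**Index Terms:** On-line learning, shortest path problem, combinatorial bandits, Byzantine faults.

## 1 Introduction

A sender who routes packets through a network picks one path per round and hopes to do nearly as well as the best fixed path in hindsight. How closely it can approach that benchmark depends on what it learns about each trip.

György, Linder, Lugosi, and Ottucsák [12] considered two kinds of feedback: the loss of every edge on the chosen path, or only the sum of these losses. They obtained regret of order $\sqrt n$ in the first model. In the second, introduced by Awerbuch and Kleinberg [6], they obtained $n^{2/3}$ and asked whether $\sqrt n$ is possible. The worst case of both models is now understood. With edge feedback the minimax regret is of order $\sqrt{K|E|n}$; see Audibert, Bubeck, and Lugosi [2]. With end-to-end feedback it is of order $\sqrt{K^3|E|n}$ up to logarithms; see Dani *et al.* [11], Cohen *et al.* [10], and Ito *et al.* [14]. Maiti *et al.* [19] attain the latter rate efficiently and with high probability. Edge feedback is therefore worth a factor of $K$.

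One motivation for adversarial losses in [12], and in Awerbuch *et al.* [5], is routing past malicious vertices. In that application the two kinds of feedback are not equally reliable. The endpoints can measure the total delay themselves, while the edge delays are supplied by the vertices under suspicion. Checking that the reports add up is not enough, since two faulty edges can pass loss between them. With even one liar, the only $\sqrt n$ guarantee supplied by the results above comes from discarding every report.

In this paper we determine how much of the value of edge feedback survives. If $f$ layers of the graph may lie, the optimal regret is of order
$$\sqrt{(K+f^3)\,|E|\,n}.$$
More generally, let $R_f$ be the worst-case expected regret of an algorithm with at most $f$ faulty layers. We prove that on suitable graphs every algorithm satisfies
$$R_0R_f\ \ge\ c\,(K+f^3)|E|n,$$
and we give an efficient algorithm that attains this trade-off, up to a logarithm, on every graph. In particular, an algorithm that is optimal for truthful reports can be forced to do $K$ times worse than one that ignores them. This last effect needs a non-oblivious adversary. On the same graphs, random spot checks achieve both classical rates at once against oblivious adversaries, up to logarithms.

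Locating faulty routers has been studied in network security, for example by Awerbuch *et al.* [4] and Barak *et al.* [7]. Here the best path may pass through the liars, so locating and avoiding them would not suffice. In the corruption model of Lykouris *et al.* [18] the regret grows with the total amount of corruption, whereas our liars may lie in every round. Trade-offs between a favorable and a general environment were found by Lattimore [16] and by Marinov and Zimmert [20]. The closest in spirit concern side observations in stochastic causal bandits; see Bilodeau *et al.* [8] and Liu *et al.* [17]. We know of no earlier regret bound for the present model that lies between the two classical rates.

Section 2 defines the model. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Oblivious adversaries are treated in Section 5 and general action sets in Section 6.

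## 2 The shortest path problem with untrusted reports

Let $(V,E)$ be a directed acyclic graph, possibly with parallel edges, with source $u$ and destination $v$. Let $\mathcal P\subset\{0,1\}^E$ be the set of paths from $u$ to $v$. We assume that every edge lies on such a path, and write $K$ for the largest number of edges on one.

Let $\mathrm{dep}(a)$ be the largest number of edges on a path from $u$ to the vertex $a$. For $k=1,\dots,K$, the *layer* $E_k$ consists of the edges whose tail has depth $k-1$. A path contains at most one edge of each layer.

In round $t=1,\dots,n$ the adversary, who knows the earlier paths and may randomize, chooses

- losses $\ell_{e,t}\in[0,1]$ for all $e\in E$, and
- reports $r_{e,t}(\boldsymbol i)\in[0,1]$ for all $\boldsymbol i\in\mathcal P$ and $e\in\boldsymbol i$.

Simultaneously, the decision maker draws a path $\boldsymbol I_t$. It suffers and observes the true total $\ell_{\boldsymbol I_t,t}=\sum_{e\in\boldsymbol I_t}\ell_{e,t}$. It also receives the reports $r_{e,t}=r_{e,t}(\boldsymbol I_t)$ for $e\in\boldsymbol I_t$. The regret is
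$$\widehat L_n-\min_{\boldsymbol i\in\mathcal P}L_{\boldsymbol i,n},\qquad \widehat L_n=\sum_{t=1}^n\ell_{\boldsymbol I_t,t},\qquad L_{\boldsymbol i,n}=\sum_{t=1}^n\ell_{\boldsymbol i,t}.$$

A layer is *faulty* if it contains an edge $e$ with $r_{e,t}(\boldsymbol i)\ne\ell_{e,t}$ for some $t\le n$ and some $\boldsymbol i$. Let $F$ be the set of indices of the faulty layers, $E_F$ the union of these layers, and $f=|F|$. The decision maker does not know $F$, and the adversary may enlarge it during the game. For a given algorithm, $R_f$ denotes the supremum of the expected regret over adversaries that never use more than $f$ faulty layers.

The case $f=0$ is edge feedback. The case $f=K$ contains end-to-end feedback, since all reports may be zero. A faulty edge spoils one layer, and so does a vertex that misreports all its outgoing edges. If all paths have equal length and the reports are differences of timestamps (truncated to $[0,1]$), then a vertex that forges its timestamp spoils at most two layers.

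We write $\mathbb E_t$ for expectation given the past and the adversary's choices in round $t$. For $\theta>0$, we write $[\xi]_\theta$ for $\xi$ clipped to $[-1/\theta,1/\theta]$.

## 3 An algorithm for untrusted reports

The algorithm believes the reports of a layer until a test shows that they depend on the rest of the path. The part of the total that the believed reports leave unexplained is learned from end-to-end feedback. This remainder has size at most $f$ and comes from only $f$ layers. We exploit both facts without locating those layers.

Let $x$ be a positive unit flow from $u$ to $v$, and let $x_a$ be the flow leaving $a$. The *walk driven by $x$* leaves each vertex $a$ along the edge $e$ with probability $x_e/x_a$. Started at $u$, it produces a path $\boldsymbol I$ with mean $x$. For an edge $e$ with tail $a$, and for $m\in\mathbb R^E$, define the *scores*
$$s_e=\frac{\mathbb 1_{\{e\in\boldsymbol I\}}}{x_e}-\frac{\mathbb 1_{\{a\in\boldsymbol I\}}}{x_a},\qquad s(m)=\sum_e m_es_e .$$
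This combination of edge and vertex terms is taken from the estimator of Maiti *et al.* [19].

A *segment* is either an edge or an ordered pair $(a,b)$ of distinct vertices such that $b$ is reachable from $a$. The segments are the arcs of an acyclic multigraph on $V$, and their number $M$ satisfies $|E|\le M\le2|E|^2$. A *lifted flow* consists of

- a unit flow $z$ from $u$ to $v$ in this multigraph, and
- for each segment $\sigma$, a flow $y_\sigma$ of value $z_\sigma$ between the endpoints of $\sigma$ in the original graph. If $\sigma$ is an edge, $y_\sigma$ uses only that edge.

Then $x=\sum_\sigma y_\sigma$ is a unit flow from $u$ to $v$. Put $m_\sigma=y_\sigma/z_\sigma$; if $z_\sigma=0$, take any admissible unit flow. Let $\mathcal W$ be the polytope of all $w=(x,z)$ that arise in this way and satisfy $x_e\ge4K\beta^2$ for every $e$. The index $c$ ranges over all coordinates of $w$. Finally, let
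$$h(\xi)=\xi\ln(M\xi)-\xi+1/M\ \ge0,\qquad \Lambda=\ln(20|E|^4/\delta).$$

> **AN ALGORITHM FOR SHORTEST PATHS WITH UNTRUSTED REPORTS**
>
> **Parameters:** $0<\beta\le1/(8K|E|)$ and $\delta\in(0,1)$.
>
> **Initialization:** the set of rejected layers is $J_1=\emptyset$, and $B_1=1$. For $t=1,2,\dots$
>
> (a) Put $\eta_{e,t}=\beta$ for the coordinates of $x$, and $\eta_{\sigma,t}=\beta/B_t^2$ for those of $z$. Find a lifted flow whose $w_t=(x_t,z_t)$ minimizes over $\mathcal W$
> $$\Phi_t(w)=\sum_c\Big(w_c\sum_{\tau<t}g_{c,\tau}+\frac{h(w_c)}{\eta_{c,t}}\Big).$$
>
> (b) Draw $\boldsymbol I_t$ by the walk driven by $x_t$. Put
> $$s_{\sigma,t}=s(m_{\sigma,t}),\qquad \nu_{e,t}=1/x_{e,t},\qquad \nu_{\sigma,t}=\sum_e (m_{\sigma,t})_e/x_{e,t}.$$
>
> (c) Let $Y_t$ be $\ell_{\boldsymbol I_t,t}$ minus the reports received from layers outside $J_t$. Put $X_{e,t}=0$ if the layer of $e$ is in $J_t$, and $X_{e,t}=r_{e,t}\mathbb 1_{\{e\in\boldsymbol I_t\}}/x_{e,t}$ otherwise. Put
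> $$X_{\sigma,t}=Y_t\mathbb 1_{\{|Y_t|\le B_t\}}\,s_{\sigma,t}.$$
>
> (d) Put $g_{c,t}=[X_{c,t}]_{\eta_{c,t}}-4\beta\nu_{c,t}$. Let $B_{t+1}$ be the smallest power of two that is at least $\max\{B_t,|Y_t|\}$.
>
> (e) Let $r_{k,t}$ be the report received from layer $k$, or zero if there is none. Put
> $$T_{k,\sigma,t}=r_{k,t}\big(\mathbb E_t[s_{\sigma,t}\mid\boldsymbol I_t\cap E_k]-s_{\sigma,t}\big).$$
> Form $J_{t+1}$ by adding to $J_t$ every $k$ for which there are a segment $\sigma$ and $\theta\in\{\beta/j:j=1,\dots,K\}$ with
> $$\sum_{\tau\le t}[T_{k,\sigma,\tau}]_\theta>\theta\sum_{\tau\le t}\nu_{\sigma,\tau}+\frac\Lambda\theta .$$

Entropy on the coordinates of a flow goes back to Koolen *et al.* [15], and the optimistic shift in step (d) to Auer *et al.* [3] and to [12]. The main result is the following bound. Note that the algorithm is not told $f$.

**Theorem 1.** *For every graph and every adversary, with probability at least $1-\delta$,*
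$$\widehat L_n-\min_{\boldsymbol i\in\mathcal P}L_{\boldsymbol i,n}\le50\Big(\beta|E|n+\frac{(K+f^3)\Lambda}{\beta}\Big).$$
*In particular, if $f\le f_0$ and $n\ge64K^2|E|(K+f_0^3)\Lambda$, then the choice $\beta=\sqrt{(K+f_0^3)\Lambda/(|E|n)}$ gives regret at most $100\sqrt{(K+f_0^3)|E|n\Lambda}$.*

Taking instead $\beta=R/(|E|n)$, with $\sqrt{K|E|n\Lambda}\le R\le n/(8K)$, gives regret $O(R+f^3|E|n\Lambda/R)$ for all $f$ simultaneously.

The proof uses three lemmas. The first collects properties of the scores.

**Lemma 1.** *Let $m$ be a unit flow from $a$ to $b$, let $q\in\mathbb R^E$, and let $H(a')$ be the expected $q$-weight of the walk from $a'$ to $v$. Then $s(x)=0$, $\mathbb E\,s(m)=0$, and*
$$\mathbb E\,s(m)^2\le\sum_e\frac{m_e}{x_e},\qquad \mathbb E[\langle q,\boldsymbol I\rangle s(m)]=\langle q,m\rangle+H(b)-H(a).$$

**Proof.** Group the terms of $s(m)$ by the tail $a'$ of the edge. The group of $a'$ vanishes unless the walk visits $a'$. If the walk leaves $a'$ along $e$, the group equals $m_e/x_e$ minus the conditional mean of this ratio. With $x$ in place of $m$, this is zero.

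In general the groups, taken in topological order, are martingale differences. Hence $\mathbb E\,s(m)=0$ and $\mathbb E\,s(m)^2\le\sum_em_e^2/x_e$, and we use $m_e\le1$.

For $e=(a',b')$, the Markov property gives $\mathbb E[\langle q,\boldsymbol I\rangle s_e]=q_e+H(b')-H(a')$. Multiply by $m_e$ and sum. $\Box$

Since $\sum_\sigma z_\sigma m_\sigma=x$, every round satisfies
$$\sum_\sigma z_{\sigma,t}s_{\sigma,t}=0,\qquad\sum_cw_{c,t}\nu_{c,t}\le2|E|,\qquad\nu_{c,t}\le\frac1{4\beta^2}.\tag{1}$$

Given $F$, we describe each path $\boldsymbol i$ by a set $\Pi(\boldsymbol i)$ of at most $2f+1$ segments. Keep as segments the edges $(a,b)$ of $\boldsymbol i$ for which the interval $(\mathrm{dep}(a),\mathrm{dep}(b)]$ meets $F$. There are at most $f$ of them. Replace each remaining maximal subpath by its pair of endpoints. No path between such a pair meets $E_F$. Consequently $\sum_{\sigma\in\Pi(\boldsymbol i)}m_{\sigma,t}$ is a unit flow from $u$ to $v$ that agrees with $\boldsymbol i$ on $E_F$, however the algorithm has routed the pairs.

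Define
$$\mu_{\sigma,t}=\mathbb E_t[Y_ts_{\sigma,t}]-\sum_{k\in F\setminus J_t}\mathbb E_tT_{k,\sigma,t}.$$
The set $F$ may depend on later rounds. Here and below, its realized value is treated as a constant, and $\mathbb E_t$ averages only over $\boldsymbol I_t$.

**Lemma 2.** *If $J_t\subset F$, then $|Y_t|\le f$ for every possible value of $\boldsymbol I_t$, and for every $\boldsymbol i\in\mathcal P$,*
$$\ell_{\boldsymbol i,t}=\mathbb E_tY_t+\sum_{e\in\boldsymbol i}\mathbb E_tX_{e,t}+\sum_{\sigma\in\Pi(\boldsymbol i)}\mu_{\sigma,t}.$$

**Proof.** We omit $t$. Reports from outside $F$ are true and are believed, so
$$Y=\sum_{e\in\boldsymbol I\cap E_F}\ell_e-\sum_{k\in F\setminus J}r_k .$$
This gives $|Y|\le f$. Let $S=\sum_{\sigma\in\Pi(\boldsymbol i)}s_\sigma$. By Lemma 1,
$$\mathbb E[\langle q,\boldsymbol I\rangle(1+S)]=\langle q,\boldsymbol i\rangle\qquad\text{for every $q$ supported on $E_F$.}\tag{2}$$
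Hence
$$\mathbb E[Y(1+S)]=\sum_{e\in\boldsymbol i\cap E_F}\ell_e-\sum_{k\in F\setminus J}\mathbb E[r_k(1+S)].$$
Taking $q$ to be a unit vector in (2) shows that $1+\mathbb E[S\mid e\in\boldsymbol I]=\mathbb 1_{\{e\in\boldsymbol i\}}/x_e$ for $e\in E_F$. Therefore, for $k\in F\setminus J$,
$$\mathbb E[r_k(1+S)]=\sum_{e\in\boldsymbol i\cap E_k}\mathbb EX_e-\sum_{\sigma\in\Pi(\boldsymbol i)}\mathbb ET_{k,\sigma}.$$
Finally, $\mathbb EX_e=\ell_e$ outside $E_F$, and $X_e=0$ in rejected layers. Combining these identities proves the claim. $\Box$

Thus the only bias that the liars can create is the mean of the test statistics. The next lemma shows that the shift in step (d) pays for whatever the tests miss.

**Lemma 3.** *With probability at least $1-16|E|^4\exp(-\Lambda)$, we have $J_t\subset F$ for all $t$, the number $B=B_{n+1}$ is at most $\max\{1,2f\}$, and for all $e$ and $\sigma$,*
$$\sum_{t=1}^ng_{e,t}\le\sum_{t=1}^n\mathbb E_tX_{e,t}+\frac\Lambda\beta,\qquad\sum_{t=1}^ng_{\sigma,t}\le\sum_{t=1}^n\mu_{\sigma,t}+\Big(\frac43B^2+5f^2\Big)\frac\Lambda\beta .$$

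**Proof.** Always $|Y_t|\le K$, so $B_t$ has at most $K$ possible values. Apply Lemma 4 of the Appendix to the following sequences:

1. $X_{e,t}$, with $\theta=\beta$;
2. $X_{\sigma,t}\mathbb 1_{\{B_t=b\}}$, with $\theta=\beta/b^2$, for each possible value $b$;
3. $X_{\sigma,t}-Y_ts_{\sigma,t}$, with $\theta=\beta/j^2$, for $j=1,\dots,K$;
4. $T_{k,\sigma,t}$, with $\theta=\beta/j$, for $j=1,\dots,K$.

There are at most $4MK^2\le8|E|^4$ applications, none of which involves $F$. We work on the event that all their conclusions hold. Write $V_\sigma=\sum_{t\le n}\nu_{\sigma,t}$.

We have $\mathbb E_tT_{k,\sigma,t}^2\le\mathbb E_ts_{\sigma,t}^2\le\nu_{\sigma,t}$. If $k\notin F$, then $r_{k,t}$ is a function of $\boldsymbol I_t\cap E_k$, so $\mathbb E_tT_{k,\sigma,t}=0$. By item 4, such a layer is never rejected. Lemma 2 then gives $|Y_t|\le f$, and with it the bound on $B$.

The inequality for $e$ follows from item 1, since $\mathbb E_tX_{e,t}^2\le\nu_{e,t}$. Summing item 2 over $b\le B$ gives
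$$\sum_t[X_{\sigma,t}]_{\eta_{\sigma,t}}\le\sum_t\mathbb E_tX_{\sigma,t}+\beta V_\sigma+\frac{4B^2\Lambda}{3\beta}.\tag{3}$$
If $f=0$, then $X_{\sigma,t}=\mu_{\sigma,t}=0$ and we are done. Let $f\ge1$.

The sequence in item 3 has conditional second moments at most $f^2\nu_{\sigma,t}$. It is nonzero only when $B_t$ increases, which happens at most $\log_2(2f)\le\Lambda$ times. With $j=f$ we obtain
$$\sum_t\mathbb E_tX_{\sigma,t}\le\sum_t\mathbb E_t[Y_ts_{\sigma,t}]+\beta V_\sigma+\frac{2f^2\Lambda}\beta.\tag{4}$$

For $k\in F$, let $\tau$ be the last round $t\le n$ with $k\notin J_t$, and take $\theta=\beta/f$. The test did not reject $k$ before round $\tau$, and one round adds at most $1/\theta$ to its statistic. Thus $\sum_{t\le\tau}[T_{k,\sigma,t}]_\theta\le\theta V_\sigma+(\Lambda+1)/\theta$. Item 4 gives $\sum_{t\le\tau}\mathbb E_tT_{k,\sigma,t}\le2\theta V_\sigma+3\Lambda/\theta$. Summing over $k\in F$,
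$$\sum_t\mathbb E_t[Y_ts_{\sigma,t}]\le\sum_t\mu_{\sigma,t}+2\beta V_\sigma+\frac{3f^2\Lambda}\beta.\tag{5}$$
Add (3)–(5) and subtract $4\beta V_\sigma$. $\Box$

**Proof of Theorem 1.** We bound $\min_{\mathcal W}\Phi_{n+1}$ from both sides.

The minimizer $w_t$ is positive, because $\mathcal W$ contains a positive point and $h'(0+)=-\infty$. By optimality, $\Phi_t(w)-\Phi_t(w_t)$ is at least the Bregman divergence of the regularizer between $w$ and $w_t$, for every $w\in\mathcal W$. Also $\Phi_{t+1}(w)\ge\Phi_t(w)+\langle w,g_t\rangle$, since $h\ge0$ and $\eta_{c,t}$ does not increase. Minimize the divergence plus $\langle w,g_t\rangle$ over all $w\ge0$, sum over $t$, and use $\Phi_1\ge0$. This gives
$$\min_{\mathcal W}\Phi_{n+1}\ge\sum_t\sum_cw_{c,t}\frac{1-\exp(-\eta_{c,t}g_{c,t})}{\eta_{c,t}}.\tag{6}$$

For real $a$ and $0\le b\le1$,
$$a-1+\exp(b-[a]_1)\le\min\{a^2,|a|\}+5b .$$
For $b=0$ this is checked separately for $|a|\le1$, $a>1$, and $a<-1$. The general case follows from $\exp(1)(\exp(b)-1)\le5b$. Apply the inequality with $a=\eta_{c,t}X_{c,t}$ and $b=4\beta\eta_{c,t}\nu_{c,t}$, which is at most $1$ by (1). By (1) again, $\sum_cw_{c,t}X_{c,t}=\ell_{\boldsymbol I_t,t}-Y_t$, whatever the reports are. Therefore
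$$\widehat L_n-\sum_tY_t\le\min_{\mathcal W}\Phi_{n+1}+\sum_tZ_t+40\beta|E|n,\tag{7}$$
where $Z_t=\sum_cw_{c,t}\min\{\eta_{c,t}X_{c,t}^2,|X_{c,t}|\}$.

We have $\mathbb E_tZ_t\le2\beta|E|$. Since $\sum_\sigma z_\sigma|s_\sigma|\le\sum_ex_e|s_e|\le2K$, we also have $0\le Z_t\le3K^2\le1/\beta$. Hence $\mathbb E_t\exp(\beta Z_t)\le\exp(4\beta^2|E|)$. By Markov's inequality and the Hoeffding–Azuma inequality, with probability at least $1-2\exp(-\Lambda)$,
$$\sum_tZ_t\le4\beta|E|n+\frac\Lambda\beta,\qquad\sum_t(Y_t-\mathbb E_tY_t)\le K\sqrt{2n\Lambda}\le\beta Kn+\frac{K\Lambda}{2\beta}.\tag{8}$$

For the upper bound, let $w^{\boldsymbol i}$ be the vector whose $x$-part is $\boldsymbol i$ and whose $z$-part is the indicator of $\Pi(\boldsymbol i)$. The regularizer in $\Phi_{n+1}(w^{\boldsymbol i})$ is at most $(K+(2f+1)B^2)(\ln M)/\beta$. On the event of Lemma 3, Lemma 2 yields
$$\begin{aligned}\Phi_{n+1}(w^{\boldsymbol i})&\le L_{\boldsymbol i,n}-\sum_t\mathbb E_tY_t+\Big(2K+(2f+1)\big(\tfrac73B^2+5f^2\big)\Big)\frac\Lambda\beta\\&\le L_{\boldsymbol i,n}-\sum_t\mathbb E_tY_t+(5K+43f^3)\frac\Lambda\beta\end{aligned}$$
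for all paths $\boldsymbol i$ at once.

Choose a path $\boldsymbol i(e)$ through each edge $e$, and put $\gamma=4K|E|\beta^2\le\beta/2$. The point
$$(1-\gamma)w^{\boldsymbol i}+\frac\gamma{|E|}\sum_ew^{\boldsymbol i(e)}$$
lies in $\mathcal W$. By convexity,
$$\min_{\mathcal W}\Phi_{n+1}\le\min_{\boldsymbol i}L_{\boldsymbol i,n}+\gamma Kn-\sum_t\mathbb E_tY_t+(5K+43f^3)\frac\Lambda\beta.$$
Together with (7) and (8), this bounds the regret by $46\beta|E|n+(7K+43f^3)\Lambda/\beta$. The failure probability is at most $18|E|^4\exp(-\Lambda)\le\delta$. $\Box$

Although there are exponentially many candidates for $F$, the algorithm is efficient.

**Theorem 2.** *The guarantee of Theorem 1 can be achieved with time per round polynomial in $|E|$ and $\ln(n/(\beta\delta))$.*

**Proof.** Lifted flows form a polytope with $O(|E|^3)$ variables and constraints, and $\Phi_t$ is $1$-strongly convex in $w$. Within the stated time, the ellipsoid method therefore finds a feasible lifted flow whose $w$ is within $1/(28K^2n)$ of the minimizer in $\ell_1$-distance. Run the remaining steps with this flow.

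Exact optimality was used only in (6). The coefficient of $w_{c,t}$ there has absolute value at most $28K^2/\beta$, since $|\eta_{c,t}g_{c,t}|\le2$ and $B_t\le2K$. The total error is thus at most $1/\beta$, which the constant $50$ absorbs. The conditional expectations in step (e) are obtained from Lemma 1 with $q$ a unit vector, computing $H$ by dynamic programming. $\Box$

## 4 A matching lower bound

For even $K$, let $G(K,W)$ consist of $\kappa=K/2$ stages in series. Each stage is a *bundle* of $W$ parallel edges followed by a single edge, called its *link*. Thus $|E|=\kappa(W+1)$.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. If $1\le f\le K$, $W>(1600f)^2$, and $n\ge f^6W$, then every algorithm on $G(K,W)$ satisfies*
$$R_0\ge c\sqrt{K|E|n}\qquad\text{and}\qquad R_0R_f\ge c\,(K+f^3)|E|n .$$
*This remains true if at most $f$ edges ever lie, at most two reports are false in any round, and the reports always add up to the true total.*

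Since $R_f\ge R_0$, it follows that $R_f\ge\sqrt{c(K+f^3)|E|n}$. Both the tuned bound of Theorem 1 and its trade-off are therefore optimal up to the logarithmic factor. The case $f=K$ shows that two false reports per round, if their positions may vary freely, remove the entire worst-case advantage of edge feedback.

The proof hides a signal in noise that is correlated across layers, as in [10, 14]. The adversary withdraws an advantage once it has been probed too often, a device also used in [20].

**Proof.** Put $w=W-1$ and $C=1600$. Auer *et al.* [3, Theorem 5.1] give a distribution over loss sequences for $W$ arms under which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Wn},n\}$. Using independent copies in the bundles, with true reports, gives
$$R_0\ge\kappa\sqrt{wn}/20.\tag{9}$$
This proves the first claim. It also gives the term $K$ in the second, because $R_0R_f\ge R_0^2$.

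We may therefore take $f\ge2$, put $p=\lfloor f/2\rfloor$, and prove that $R_0R_f$ is at least a constant times $p^3\kappa wn$. We may also assume $R_0^2\le p^3\kappa wn/2$. Define
$$A=\frac{CR_0}{p\kappa w},\qquad Q=\lceil A^2\rceil,\qquad\lambda=\frac1{2p\sqrt Q},\qquad\Delta=\frac{\lambda p(p+2)}{12}\ge\frac p{24\sqrt Q}.$$
By (9) and our assumptions, $p^4\le Q\le2A^2\le n/4$. In particular $\lambda p^3\le1/2$.

*The truthful environment.* In each bundle one *default* edge has loss $1-\Delta$. The other $w$ edges, called *candidates*, have loss $1$.

Form $\lfloor\kappa/p\rfloor$ blocks of $p$ consecutive stages. Independently for each block and round, draw $S$ uniformly from $\{0,\dots,p\}$, and give loss $1$ to a uniformly chosen set of $S$ links of the block. All other links have loss $0$. Let $\mathbb P_0$ be the law of the paths and observations.

Call a candidate *exhausted* if it is chosen at least $Q$ times. Each choice of a candidate costs $\Delta$ relative to the default path, and the blocks contain at least $\kappa w/2$ candidates. So in some block the average over candidates of the $\mathbb P_0$-probability of exhaustion is at most
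$$\frac{2R_0}{\kappa w\Delta Q}\le\frac{48}{C}.\tag{10}$$
Fix this block.

*The lying environment.* Choose one *hidden* candidate in each stage of the block, uniformly and independently. A hidden edge is *active* while it has been chosen fewer than $Q$ times.

Draw the link losses as before, and put $a(s)=\lambda s(p+1-s)$. Given $S$, each active edge has its loss lowered to $0$ with probability $a(S)$. These events are made mutually exclusive, which is possible because $pa(S)\le\lambda p^3\le1$. Since $\mathbb Ea(S)=2\Delta$, an active edge is better than the default by $\Delta$ in expectation.

If the lowered edge is on the chosen path, it reports $1$, and a uniformly chosen link of the block with loss $1$ reports $0$. Such a link exists because $a(0)=0$. All other reports are true. This adversary obeys the restrictions in the theorem.

Suppose that the chosen path contains $j$ active edges. Given its size, the set of links in the block that report $1$ is still uniform. Its size equals $s$ with probability
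$$\pi_j(s)=\frac{1-ja(s)+ja(s+1)}{p+1}=\frac{1+j\lambda(p-2s)}{p+1}.$$
Nothing else in the law of the reports changes, and the total is their sum. As $j\lambda p\le1/2$,
$$\sum_s\frac{\pi_{j+1}(s)^2}{\pi_j(s)}\le1+2\lambda^2p^2=1+\frac1{2Q}.\tag{11}$$

*Comparing the environments.* Fix hidden edges in some stages of the block, with none in the others, and call the resulting law $\mathbb P'$. Take a stage of the block that has no hidden edge. For each candidate $e$ in this stage, let $\mathcal L_e$ be the likelihood ratio, with respect to $\mathbb P'$, obtained by also hiding $e$.

The ratio $\mathcal L_e$ is a product of factors with conditional mean one. A factor differs from $1$ only in the first $Q$ rounds in which $e$ is chosen. By (11),
$$\mathbb E'\mathcal L_e^2\le\Big(1+\frac1{2Q}\Big)^Q<2.$$
Two candidates of one stage are never chosen together, so $\mathbb E'\mathcal L_e\mathcal L_{e'}=1$ for $e\ne e'$. The average of the $\mathcal L_e$ thus has variance at most $1/w$. Hiding a random candidate therefore changes the law by at most $1/(2\sqrt w)$ in total variation.

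Adding stages one at a time, we see that the law with random hidden edges in any set of stages of the block is within $p/(2\sqrt w)\le1/C$ of $\mathbb P_0$.

Let $\varepsilon_k$ be the probability, in the lying environment, that the hidden edge of stage $k$ is exhausted. Condition on the other hidden edges, change measure by $\mathcal L_e$, and apply the Cauchy–Schwarz inequality. This gives
$$\varepsilon_k^2\le2\Big(\frac1w\sum_{e}\mathbb P_0\{e\text{ is exhausted}\}+\frac1C\Big),$$
where the sum is over the candidates of stage $k$. By (10), the average of the $\varepsilon_k$ is at most $\sqrt{98/C}\le1/4$.

*The regret.* Compare the algorithm with the path that uses the hidden edges in the block and the defaults elsewhere. In each round, replace the losses by their conditional means.

If the hidden edge of a stage is not exhausted, the stage contributes at least $\Delta(n-Q)$ to the regret. Otherwise it contributes at least $-\Delta n$. Stages outside the block contribute nonnegative amounts. Hence
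$$R_f\ge p\Delta\Big(\frac n2-Q\Big)\ge\frac{p^2n}{96\sqrt Q}\ge\frac{p^3\kappa wn}{96\sqrt2\,C\,R_0}.\qquad\Box$$

## 5 An algorithm for oblivious adversaries

By Theorem 3, an algorithm with $R_0=O(\sqrt{K|E|n})$ has $R_K=\Omega(\sqrt{K^5|E|n})$. We now show that on the same graph this penalty disappears if the adversary is *oblivious*, meaning that it fixes all losses and all functions $r_{e,t}(\cdot)$ in advance. The reports may still depend on the current path.

The idea is that many small lies can be caught by examining a few bundles closely. The intensity of examination is random, as in the precision sampling of Andoni *et al.* [1]. Each bundle runs a linear reward-inaction rule [21] with fixed-share mixing [13]. In this section $\delta=n^{-2}$, and $C$ is a sufficiently large universal constant.

> **A SPOT-CHECKING ALGORITHM FOR $G(K,W)$**
>
> **Parameters:** $\rho=\sqrt{Wn\Lambda}$, $\eta=\Lambda/\rho$, and $\alpha=96\eta^2W$.
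>
> **Initialization:** Each bundle independently draws $U$ uniformly from $(0,1)$ and puts $j=\min\{K,1/U\}$ and $\theta=j\eta/K^2$. Its distribution $x_1$ is uniform on its edges.
>
> In round $t$, toss one fair coin $\chi_t\in\{0,1\}$. Each bundle then does the following.
>
> (a) Put $\varphi_{e,t}=\frac12\min\{jx_{e,t},1/W\}$ and $\tilde x_t=\varphi_t+(1-\sum_e\varphi_{e,t})x_t$. Independently of the other bundles, draw $e_t$ from $x_t$ if $\chi_t=0$, and from $\tilde x_t$ if $\chi_t=1$.
>
> (b) With $a_t=(1-\chi_t)(1-r_{e_t,t})$, put
> $$x_{e,t+1}=(1-\alpha)\big(x_{e,t}+\eta a_t(\mathbb 1_{\{e_t=e\}}-x_{e,t})\big)+\alpha/W.$$
>
> (c) Put $\nu_{e,t}=8K^2W+4K^2/(jx_{e,t})$ and
> $$D_{e,t}=2\chi_t\ell_{\boldsymbol I_t,t}\frac{x_{e_t,t}-\mathbb 1_{\{e_t=e\}}}{\tilde x_{e_t,t}},\qquad D'_t=2\chi_t\ell_{\boldsymbol I_t,t}\Big(1-\frac{x_{e_t,t}}{\tilde x_{e_t,t}}\Big).$$
>
> (d) Raise an alarm if $\sum_{\tau\le t}([D_{e,\tau}]_\theta+\theta\nu_{e,\tau})>CK^2\rho/j$ for some $e$, or if $\sum_{\tau\le t}D'_\tau>CK\rho$.
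>
> After the first alarm, switch to the algorithm of Section 3, tuned for $f_0=K$.

**Theorem 4.** *Let $n\ge128K^5|E|\Lambda$. Against every oblivious adversary on $G(K,W)$, the expected regret of this algorithm is $O(\Lambda^{3/2}\sqrt{K^3|E|n})$. If all reports are true, it is $O(\Lambda^{3/2}\sqrt{K|E|n})$.*

**Proof.** For the analysis, let steps (a)–(c) continue for all $n$ rounds regardless of alarms. We exclude $O(|E|+n)$ events, each of probability $O(\exp(-\Lambda))$. Together they contribute $O(K)$ to the expected regret. Sums over $\tau$ run up to an arbitrary $t\le n$.

Fix a bundle, let $\ell_t$ be its loss vector, and put
$$d_{e,t}=\langle x_t,\ell_t\rangle-\ell_{e,t},\qquad d'_t=\langle\tilde x_t-x_t,\ell_t\rangle=-\sum_e\varphi_{e,t}d_{e,t}.$$
The conditional expected regret of the bundle against $e$ in round $t$ is $d_{e,t}+d'_t/2$.

Given the coin, the bundles draw independently, so $\mathbb E_tD_{e,t}=d_{e,t}$ and $\mathbb E_tD'_t=d'_t$. From $\tilde x_t\ge x_t/2$ and $\tilde x_t\ge\varphi_t$ we get $|D'_t|\le2K$ and
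$$\mathbb E_tD_{e,t}^2\le2K^2(2+1/\varphi_{e,t})\le\nu_{e,t}.$$
Lemma 4 and the maximal Hoeffding–Azuma inequality give
$$\Big|\sum_\tau([D_{e,\tau}]_\theta-d_{e,\tau})\Big|\le\theta\sum_\tau\nu_{e,\tau}+\frac{K^2\rho}j,\qquad\Big|\sum_\tau(D'_\tau-d'_\tau)\Big|=O(K\rho).\tag{12}$$

*True reports.* Put $\xi=\eta a_t(\mathbb 1_{\{e_t=e\}}/x_{e,t}-1)$ and $b=\alpha/(Wx_{e,t})\le1$. Then $\xi\ge-1/2$, $\mathbb E_t\xi=\eta d_{e,t}/2$, and $\mathbb E_t\xi^2\le\eta^2/(2x_{e,t})$. Moreover,
$$x_{e,t+1}/x_{e,t}\ge(1-\alpha)(1+\xi+b/8).$$
Using $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, and $\alpha\le1/2$, we get
$$\mathbb E_t\frac{x_{e,t}}{x_{e,t+1}}\le\frac{\mathbb E_t[1-\xi+4\xi^2-b/16]}{1-\alpha}\le\exp\Big(2\alpha-\frac\eta2\Big(d_{e,t}+\frac{8\eta}{x_{e,t}}\Big)\Big).$$
The product of the ratios up to time $t$ is at least $1/W$, and $\alpha n=96\Lambda$. The maximal inequality for nonnegative supermartingales therefore gives
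$$\sum_\tau\Big(d_{e,\tau}+\frac{8\eta}{x_{e,\tau}}\Big)=O(\rho).\tag{13}$$

To bound the cost of the checks, let $\psi(0)=0$ and $\psi'(y)=\frac12\min\{j,1/(Wy)\}$. This function is nonnegative and concave, and $\sum_e\psi(x_{e,1})\le j/2$. By concavity,
$$\sum_e\big(\psi(x_{e,t+1})-\psi(x_{e,t})\big)\le(1-\alpha)\eta\zeta_t+\frac{\alpha j}2,\qquad\zeta_t=a_t\Big(\psi'(x_{e_t,t})-\sum_e\varphi_{e,t}\Big).$$
Here $|\zeta_t|\le j/2$ and $\mathbb E_t\zeta_t=-d'_t/2$. Telescoping and the Hoeffding–Azuma inequality yield
$$\sum_\tau d'_\tau=O(j\rho).\tag{14}$$

Since $\theta\nu_{e,t}=8j\eta W+4\eta/x_{e,t}$ and $j\le K^2/j$, the bounds (12)–(14) show that no alarm is raised when $C$ is large enough. The bundle then contributes $O(j\rho)$ to the regret. As $\mathbb Ej\le1+\ln K$, the second claim follows.

*Arbitrary reports.* Let $j_k$ be the intensity of bundle $k$, and let $\Gamma_k(t)=\max_e\sum_{\tau\le t}d_{e,\tau}$ in that bundle. If there is no alarm up to round $t$, then (12) gives, in every bundle,
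$$\sum_\tau d'_\tau=O(K\rho)\qquad\text{and}\qquad j_k\Gamma_k(t)\le A,\quad\text{where }A=(C+1)K^2\rho.$$

The update (b) uses no observation from a round with $\chi_t=1$, and the adversary is oblivious. Hence the numbers $\Gamma_k(t)$ are jointly independent of the intensities. Condition on these numbers. Those not exceeding $A/K$ sum to at most $A$. For each of the others,
$$\mathbb P\{j_k\Gamma_k(t)\le A\}=(1-\Gamma_k(t)/A)_+\le\exp(-\Gamma_k(t)/A).$$
So if $\sum_k\Gamma_k(t)>A(\Lambda+1)$, then all the inequalities $j_k\Gamma_k(t)\le A$ hold together with probability at most $\exp(-\Lambda)$.

A union bound over $t$ shows that the expected regret up to the first alarm is $O(K^2\rho\Lambda)$. Theorem 1 bounds the regret afterwards. $\Box$

## 6 An extension to general action sets

The graph structure in Section 3 is needed only for efficiency. Let $\mathcal P\subset\{0,1\}^E$ be any family of sets of size at most $K\le|E|$ that covers $E$. Treat each coordinate as a layer, so that $f$ is the number of faulty coordinates.

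**Theorem 5.** *For every such family there is an algorithm, not necessarily efficient, that satisfies the bounds of Theorem 1.*

**Proof.** We change the segments and scores, and verify the properties used in Section 3.

A segment is now a pair $\sigma=(A,S)$ with $A\subset E$ and $S=\boldsymbol i\cap A$ for some $\boldsymbol i\in\mathcal P$. A lifted flow is a distribution on the pairs $(\sigma,\boldsymbol i)$ with $\boldsymbol i\cap A=S$. Let $z$ be the law of $\sigma$, and let $m_\sigma$ be the conditional mean of $\boldsymbol i$. Draw $\boldsymbol I$ from the law of $\boldsymbol i$, whose mean and covariance we denote by $x$ and $\Sigma$. With $\Sigma^+$ the pseudo-inverse, put
$$s_\sigma=(m_\sigma-x)^\top\Sigma^+(\boldsymbol I-x),\qquad\nu_\sigma=\mathbb Es_\sigma^2,\qquad\Pi(\boldsymbol i)=\{(F,\boldsymbol i\cap F)\}.$$

Among the vectors $(1,\boldsymbol i)$, choose a basis $(1,\boldsymbol b^1),\dots,(1,\boldsymbol b^d)$ of their span with maximal volume, where $d\le|E|+1$. This is a barycentric spanner [6, 12]: by Cramer's rule, every point of the convex hull of $\mathcal P$ is an affine combination of the $\boldsymbol b^j$ with coefficients in $[-1,1]$.

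Replace the constraint $x_e\ge4K\beta^2$ by the requirement that each $\boldsymbol b^j$ has probability at least $4d\beta^2$. Then $x_e\ge4\beta^2$. For $m$ in the convex hull and any $q$,
$$\langle q,m-x\rangle^2\le d\sum_j\langle q,\boldsymbol b^j-x\rangle^2\le\frac{q^\top\Sigma q}{4\beta^2}.$$
Thus $m-x$ lies in the range of $\Sigma$, which gives (2), and $(m-x)^\top\Sigma^+(m-x)\le1/(4\beta^2)$.

Furthermore, $\sum_\sigma z_\sigma(m_\sigma-x)(m_\sigma-x)^\top\preceq\Sigma$. These facts give (1), and also
$$Z_t\le K+\beta\sum_\sigma z_\sigma s_\sigma^2\le K+\frac1{4\beta}\le\frac1\beta.$$

For the segment $(A,S)$, replace $M$ in $h$ by $(4|E|)^{|A|+1}$. The reciprocals of these numbers sum to at most $1$. For the coordinates of $x$, use $M=|E|$. In the tests and the applications of Lemma 4 that involve $(A,S)$, replace $\Lambda$ by $(|A|+1)\Lambda$, and let $j$ range up to $|E|$.

There are at most $(2|E|)^k$ segments with $|A|=k$, and at most $3|E|^2$ applications per segment. The total failure probability is therefore at most $16|E|^2\exp(-\Lambda)\le\delta$. The single segment of $\Pi(\boldsymbol i)$ costs as much as $f+1\le2f+1$ segments did before.

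Finally, mix the comparator with the uniform distribution on the spanner, using weight $\gamma=4d^2\beta^2$. This costs $\gamma Kn\le2\beta|E|n$, which the constant $50$ absorbs. The rest of the proof is unchanged. $\Box$

## 7 Conclusions

The worst-case value of edge feedback is governed by the number of places from which lies can come. Up to $K^{1/3}$ faulty layers leave the rate of truthful feedback intact. Beyond that, the regret grows like $f^{3/2}$ until it reaches the end-to-end rate. When $f$ is unknown, the product $R_0R_f$ cannot be reduced below order $(K+f^3)|E|n$, and one efficient algorithm attains this trade-off up to a logarithm.

The lower bound concerns worst-case graphs, and the matching results require a horizon above a fixed polynomial in the size of the graph. It remains open whether the running time can be made linear in $|E|$, and what the optimal trade-off against oblivious adversaries is on general graphs.

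## 8 Appendix

The following inequality is a martingale form of the truncation argument of Catoni [9].

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be adapted random variables with finite second moments, and fix $\theta,\Lambda>0$. With probability at least $1-2\exp(-\Lambda)$, for all $t\le n$,*
$$\Big|\sum_{\tau\le t}\big([\xi_\tau]_\theta-\mathbb E_\tau\xi_\tau\big)\Big|\le\theta\sum_{\tau\le t}\mathbb E_\tau\xi_\tau^2+\frac\Lambda\theta .$$

**Proof.** For every real $a$ we have $\exp([a]_1)\le1+a+a^2$. Hence, for either sign,
$$\exp\Big(\pm\theta\sum_{\tau\le t}([\xi_\tau]_\theta-\mathbb E_\tau\xi_\tau)-\theta^2\sum_{\tau\le t}\mathbb E_\tau\xi_\tau^2\Big)$$
is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $\exp(\Lambda)$ is at most $\exp(-\Lambda)$. $\Box$
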